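\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
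\newcommand{\by}{\mathbf{y}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\TL}{\mathrm{TL}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\DVCM}{\mathrm{DVCM}}

\title{The minimax rate of transfer learning in the domain-varying coefficient model for arbitrary source sizes and identifiers of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the domain-varying coefficient model (DVCM), the regression coefficient of each domain is a H\"older function of an observed random identifier. Chen and Mukherjee gave a minimax rate for the target coefficient. Their risk bound requires a scalar identifier, balanced sources, an almost sure eigenvalue condition on the local design, and an oracle penalty matrix. We remove these four restrictions. For every smoothness, identifier dimension, number of sources and vector of sample sizes, we determine the minimax risk up to constant factors, including all logarithms. The rate contains a new term, which comes from rare configurations of identifiers that do not permit extrapolation to the target. For balanced sources, a scalar identifier and smoothness $\beta>1$, the earlier formula holds for all sample sizes if and only if there are at least $2\lceil\beta\rceil$ sources. With fewer sources it can be too small by a power of the sample size. Multivariate identifiers have a different phase diagram, because the rare configurations then inflate the bias as well as the variance. The rate is attained by a two-step estimator whose mean squared error matrix, over the H\"older class, never exceeds that of target-only least squares. The same rate is minimax for generalized linear responses.
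\end{abstract}

\section{Introduction}

A small target study can often be supplemented by larger studies from related domains. How much this helps depends on how the regression changes from one domain to the next. Chen and Mukherjee \cite{CM} describe this change through an observed identifier $U_k$, such as a date or a location, that is shared by all $n_k$ observations of domain $k$. Their linear DVCM is
\begin{equation}\label{eq:model}
Y_{ki}=X_{ki}^\top\theta(U_k)+\varepsilon_{ki},\qquad 1\le i\le n_k,\quad 0\le k\le K .
\end{equation}
Domain $0$ is the target, with $U_0=u_0$. The source identifiers are independent draws from a distribution of scale $\gamma$, the function $\theta:\R^d\to\R^p$ is $(\beta,L)$-H\"older, and the aim is to estimate $\theta(u_0)$. The main result of \cite{CM} (Theorems 3.6 and 3.9 there) is the rate
\begin{equation}\label{eq:old}
n_0^{-1}\wedge\max\Big\{(K/\gamma)^{-2\beta},\ (n/\gamma)^{-\frac{2\beta}{2\beta+1}},\ n^{-1}\Big\},\qquad n=\textstyle\sum_{k=0}^Kn_k .
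\end{equation}
The upper bound assumes that $d=1$, that the sources have comparable sizes, and that a block of the inverse local Gram matrix is almost surely bounded. It is stated for a penalty built from the unknown mean squared error matrix of a pilot estimator. For an estimated penalty, the bound in \cite{CM} is in probability.

The eigenvalue condition affects the answer. Suppose that $\theta$ is affine and that there are two sources of size $\bar n\gg n_0$. Their identifiers lie within $\gamma\delta$ of each other with probability of order $\delta$, and extrapolation to $u_0$ then has variance of order $1/(\bar n\delta^2)$. For $\delta=(n_0/\bar n)^{1/2}$ this is no better than the target sample. The event therefore contributes $(\bar nn_0)^{-1/2}$ to the risk, which is much larger than $n^{-1}$.

We find the rate in general. Let $l=\lceil\beta\rceil-1$ and $N=\binom{l+d}{d}$. Order the sources so that $n_1\ge\dots\ge n_K$, and put
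\[
t=n_0^{-1/2},\qquad b=L\gamma^\beta,\qquad T_k=\sum_{j=k}^Kn_j,\qquad \kappa(x)=\sum_{k=1}^K(1\wedge n_kx^2).
\]
Thus $T_k$ is the source sample size left after removing the $k-1$ largest sources, with $T_k=0$ for $k>K$. The function $\kappa(x)$ counts the sources that are effective at accuracy $x$. Let $\rho\in(0,b]$ be the unique solution of
\begin{equation}\label{eq:rho}
\rho\,\{1\vee\kappa(\rho)\}^{\beta/d}=b,
\end{equation}
and define
\[
\begin{array}{lll}
q=l,& s_k=t\wedge T_k^{-1/2},&\text{if }d=1,\\[2pt]
q=1,& s_k=t\wedge(\rho\vee T_k^{-1/2}),&\text{if }d\ge2 .
\end{array}
\]
Write $\Log x=1+\log(x\vee1)$. For $l\ge1$ set $K_*=N+q+1$ and
\begin{equation}\label{eq:Psi}
\Psi(s)=s_N\,(s_{N+1}\cdots s_{N+q})^{1/q}\,\Log^{q-1}\!\Big(\frac{s_{N+1}}{s_N}\Big)\,\Log\!\Big(\frac{s_{N+q+1}}{s_{N+q}}\Big).
\end{equation}
For $l=0$ set $K_*=1$ and $\Psi(s)=s_1^2$. Theorems \ref{thm:upper} and \ref{thm:lower} show that
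\begin{equation}\label{eq:rate}
\inf_{\hat\theta}\sup_\theta\E\|\hat\theta-\theta(u_0)\|^2\ \asymp\ \cR:=(t\wedge\rho)^2+\Psi(s),
\end{equation}
with constants that do not depend on $K,n_0,\dots,n_K,\gamma,L$ or $u_0$. The first term is the balance of bias and variance, capped by the target-only rate. The second accounts for the event that the identifiers of the largest sources lie near the zero set of a polynomial of degree $l$ that does not vanish at $u_0$. Our contributions are the following.

\begin{enumerate}
\item \textbf{Theoretical contribution:} We prove \eqref{eq:rate} without balance or any eigenvalue condition on the identifiers, for linear and generalized linear responses. The lower bound holds for each vector of sample sizes. The construction in \cite{CM} takes $n_0=n_1=\dots=n_K$.
\item \textbf{Methodological contribution:} We modify the two-step estimator of \cite{CM} so that its bandwidth and penalty are computed from the design. It needs no oracle and no sample splitting, and it has no negative transfer at any sample size.
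\item \textbf{Phase transitions:} For balanced sources, \eqref{eq:old} and its $d$-dimensional analogue hold for all sample sizes exactly when $K\ge K_*$. We give the rate for each smaller $K$. For unbalanced sources, the new term can dominate however large $K$ is.
\end{enumerate}
Section \ref{sec:method} defines the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:conc} lists open questions. All proofs are in the Appendix.

\medskip\noindent
\textbf{Positioning in the existing literature:} The closest work is \cite{CM}, which adapts the varying-coefficient model \cite{HT} to transfer learning. The model and the scheme of a local polynomial pilot followed by ridge fine-tuning are taken from there. Other transfer methods assume that the coefficient vectors are close \cite{COS,LCL}. For known bounds on their distances, Chakraborty and Maity \cite{ChM} give the minimax rate for arbitrary sample sizes, and they also study the cost of not knowing the bounds. That setting corresponds to fixed identifiers and $\beta\le1$, where no extrapolation takes place. For a fixed design, choosing a linear estimator by its worst-case risk goes back to Sacks and Ylvisaker \cite{SY} and Donoho \cite{Don}, and our bandwidth rule follows this idea. The fixed-design theory does not evaluate the average over random identifiers.

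Seifert and Gasser \cite{SG} showed that local polynomials can have infinite unconditional variance, and proposed wider windows and ridging as remedies. Mourtada \cite{Mou} bounds negative moments of sample covariance matrices under a small-ball condition, once the number of observations is a large enough multiple of the dimension. Here the rate depends on a few domains with unequal weights, so we need small-ball estimates for about $N$ points with unequal tolerances. One step of their proof uses the fact that a space of polynomials vanishing on a set cannot be closed under differentiation. We borrow this idea from the solution of the joints problem \cite{KSS,Qui}.

\medskip\noindent
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $x^{\otimes2}=xx^\top$, $1/0=\infty$ and $\cC=[-1,1]^d$. Between numbers, $\wedge$ and $\vee$ are the minimum and maximum. Between vectors, $\wedge$ is the exterior product. The space $\cP$ of polynomials of degree at most $l$ on $\R^d$ is identified with $\R^N$ through the coefficients. Thus $P(v)=\langle P,\Phi(v)\rangle$, where $\Phi(v)$ lists the monomials, beginning with $1$. A \emph{unit} polynomial has $\|P\|=1$. We put $V_k=(U_k-u_0)/\gamma$ and $\bU=(U_1,\dots,U_K)$, and $\Gamma$ denotes all identifiers and covariates. The target design matrix and response vector are $\bX_0$ and $\by_0$. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $p,d,\beta$ and on $\cB,a_0,a_0',\lambda_0,C_0,\sigma_\pm$ in Assumption \ref{as:data}.

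\section{Methodology}\label{sec:method}

The baseline is $\hat\theta_{\LR}=(\bX_0^\top\bX_0)^{-1}\bX_0^\top\by_0$. The procedure below takes as inputs $\beta,L,\gamma$ and bounds $\sigma_-^2\le\sigma_+^2$ on the noise variances.

\medskip\noindent
\underline{\textbf{Step I: Nonparametric initialization.}} Give source $k$ the effective size
\[
m_k=n_k\quad(d=1),\qquad m_k=n_k\wedge\rho^{-2}\quad(d\ge2),
\]
and give each of its observations the weight $w_k=m_k/n_k$. For $h\in(0,1]$ let $\cK_h=\{k\ge1:\|V_k\|_\infty\le h\}$ and $Z_{ki}=\Phi(V_k/h)\otimes X_{ki}$. Define
\[
G_h=\sum_{k\in\cK_h}\sum_iw_kZ_{ki}^{\otimes2},\qquad
H_h=\sum_{k\in\cK_h}m_k\Phi(V_k/h)^{\otimes2},\qquad
\hat\theta_h=[I_p,0]\,G_h^{-1}\sum_{k\in\cK_h}\sum_iw_kZ_{ki}Y_{ki}.
\]
The conditional risk of $\hat\theta_h$ will be bounded by the observable quantity
\begin{equation}\label{eq:cert}
\hat r_h=\frac{p\,\{\sigma_+^2+(4d)^{2l}b^2h^{2\beta}D_h\}}{\lmin(G_h)},\qquad
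D_h=\begin{cases}\lmin(H_h),&d=1,\\ \sum_{k\in\cK_h}m_k,&d\ge2.\end{cases}
\end{equation}
Let $\hat h$ minimize $\hat r_h$ over $h\in\{2^{-j}:0\le j\le\log_2K\}$. Put $\hat r=\hat r_{\hat h}$ and $\hat\theta_{\DVCM}=\hat\theta_{\hat h}$. This step uses only the sources.

\medskip\noindent
\underline{\textbf{Step II: Fine-tuning.}} With $\lambda=\sigma_-^2/\hat r$, let
\begin{equation}\label{eq:TL}
\hat\theta_{\TL}=\argmin_{\alpha\in\R^p}\big\{\|\by_0-\bX_0\alpha\|^2+\lambda\|\alpha-\hat\theta_{\DVCM}\|^2\big\}.
\end{equation}
If $\hat r=\infty$, this means $\hat\theta_{\TL}=\hat\theta_{\LR}$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Non-asymptotic results for linear DVCMs}

Let $\cH(\beta,L)$ consist of the $C^l$ functions $g$ on $\R^d$ with $|\partial^\alpha g(u)-\partial^\alpha g(u')|\le L\|u-u'\|_\infty^{\beta-l}$ for all $|\alpha|=l$. For $d=1$ this is the class of \cite{Tsy}.

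\begin{assumption}[Functional coefficient]\label{as:theta}
The function $\theta$ belongs to $\Theta=\{\theta:\theta_j\in\cH(\beta,L),\ 1\le j\le p\}$.
\end{assumption}

\begin{assumption}[Data distribution]\label{as:data}
The law of $\Gamma$ does not depend on $\theta$, and the following hold.
\begin{enumerate}
\item[(a)] The $U_k$, $k\ge1$, are i.i.d.\ with density $\gamma^{-d}f((u-u^*)/\gamma)$. The support $\cB$ of $f$ is a convex body of $\ell_\infty$-diameter at most one, and $0<a_0'\le f\le a_0$ on $\cB$. The point $u_0$ lies in $\cU=u^*+\gamma\cB$.
\item[(b)] Given $\bU$, the $X_{ki}$ are independent and $\|X_{ki}\|\le1$. For $k\ge1$, $\E[X_{ki}^{\otimes2}\mid\bU]\succeq\lambda_0I_p$ with $\lambda_0>0$. The matrix $\bX_0$ is independent of $\bU$, and $\E\tr(\bX_0^\top\bX_0)^{-1}\le C_0/n_0$.
\item[(c)] Given $\Gamma$, the $\varepsilon_{ki}$ are independent and centered, with variances $\sigma^2(U_k)\in[\sigma_-^2,\sigma_+^2]$, where $\sigma_->0$.
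\end{enumerate}
\end{assumption}

\noindent\textbf{Discussion of the assumptions:} The target may lie on the boundary of $\cU$, and a source may contain a single observation. The condition on $\bX_0$ says that the baseline has risk $O(1/n_0)$, a property also used in \cite{CM}. The sources need only a population eigenvalue bound on their covariates.

By contrast, Assumption 3.2(c) of \cite{CM} bounds the leading block of the inverse normalized Gram matrix for every window that contains a source. Consider the window that contains only the target and the nearest source $k$. For $l=1$ this block equals $(n_0+n_k)(\bX_0^\top\bX_0)^{-1}$, so the condition forces $n_0\gtrsim n_k$. For $l\ge2$ the Gram matrix is singular. When $\beta>1$, the condition thus excludes a small target with large sources.

The first result concerns the pilot.

\begin{proposition}\label{prop:pilot}
Under Assumptions \ref{as:theta} and \ref{as:data},
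\[
\E\big[\|\hat\theta_{\DVCM}-\theta(u_0)\|^2\mid\Gamma\big]\le\hat r\quad\text{on }\{\hat r<\infty\},\qquad\text{and}\qquad \E[t^2\wedge\hat r]\le C\cR .
\]
\end{proposition}

Fine-tuning turns this truncated bound into a bound on the risk.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:theta} and \ref{as:data}, for all $d\ge1$, $\beta,L,\gamma>0$, $K\ge1$ and all sample sizes,
\[
\sup_{\theta\in\Theta}\E\|\hat\theta_{\TL}-\theta(u_0)\|^2\le C\cR .
\]
Moreover, for every $\theta\in\Theta$, almost surely,
\[
\E\big[(\hat\theta_{\TL}-\theta(u_0))^{\otimes2}\mid\Gamma\big]\preceq\E\big[(\hat\theta_{\LR}-\theta(u_0))^{\otimes2}\mid\Gamma\big].
\]
\end{theorem}

No estimator has a smaller order of risk, for any admissible design distribution.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{as:data} hold with conditionally Gaussian errors. For all $d\ge1$, $\beta,L,\gamma>0$, $K\ge1$ and all sample sizes,
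\[
\inf_{\hat\theta}\sup_{\theta\in\Theta}\E\|\hat\theta-\theta(u_0)\|^2\ge c\cR .
\]
\end{theorem}

These three results are proved in Appendices \ref{pf:pilot}--\ref{pf:lower}.

\begin{remark}
Suppose that $L,\gamma\lesssim1$ and $\gamma^l\gtrsim n_0^{-1/2}$. Then the functions used to prove Theorem \ref{thm:lower} have bounded derivatives of all orders up to $l$ on $\cU$. Since $\beta>l$, this range includes cases with $b\ll t$. The phases below therefore also occur when the lower-order derivatives are bounded.
\end{remark}

\subsection{Phase transitions in the rate of estimation}

For $\beta>1$ we have $K_*=2\lceil\beta\rceil$ if $d=1$, and $K_*=N+2$ if $d\ge2$.

\begin{corollary}\label{cor:bal}
Suppose that $n_k\asymp\bar n$ for $1\le k\le K$ and $n_0\lesssim\bar n$. The following hold with constants that also depend on these comparisons.
\begin{enumerate}
\item[(i)] If $K\ge K_*$, then
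\[
\cR\asymp n_0^{-1}\wedge\max\Big\{b^2K^{-2\beta/d},\ b^{\frac{2d}{2\beta+d}}n^{-\frac{2\beta}{2\beta+d}},\ n^{-1}\Big\}.
\]
\item[(ii)] If $K<N$, then $\cR\asymp n_0^{-1}$.
\item[(iii)] If $d=1$, $l\ge1$ and $l+1\le K\le2l+1$, then
\[
\cR\asymp(n_0^{-1}\wedge b^2)+\frac1{n_0}\Big(\frac{n_0}{\bar n}\Big)^{\frac{K-1}{2l}}\Log^a\Big(\frac{\bar n}{n_0}\Big),\qquad
a=\begin{cases}l-1,&K=l+1,\\0,&l+1<K<2l+1,\\1,&K=2l+1.\end{cases}
\]
\item[(iv)] If $d\ge2$, $l\ge1$ and $\bar s=t\wedge(b\vee\bar n^{-1/2})$, then $\cR\asymp\bar st$ for $K=N$, and $\cR\asymp\bar s^2\Log(t/\bar s)$ for $K=N+1$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{pf:bal}. For $d=1$ and $L\asymp1$, part (i) is \eqref{eq:old}. For each $K<K_*$, the ratio of $\cR$ to the expression in (i) diverges when $b^2\le1/\bar n$ and $\bar n/n_0\to\infty$. So the condition in (i) is necessary.

The dimension changes more than the exponents. Take $l\ge1$, $K=N$, $b\le t$ and $\bar n\to\infty$. The risk is then of order $b^2$ for a scalar identifier and of order $b/\sqrt{n_0}$ for a multivariate one.

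Without balance, the new term matters for arbitrarily large $K$. Let $l\ge1$, and take $N$ sources of size $m$ together with at least $q+1$ equal sources of total size $m'$. If $n_0\le m'\le m$ and $b^2\le1/m$, then \eqref{eq:rate} gives
\[
\cR\asymp(mm')^{-1/2}\Log^{q-1}(m/m'),
\]
although the total sample size is of order $m$.

\subsection{Extension to generalized DVCM}

Suppose now that, given $\Gamma$, the responses are independent and $Y_{ki}$ has density $\exp\{(y\eta-\psi(\eta))/\phi(U_k)\}$ with respect to a base measure not depending on $\eta=X_{ki}^\top\theta(U_k)$. The dispersion $\phi$ lies between two positive constants. Fix $M>0$ such that $[-M,M]$ is interior to the natural parameter space and $\psi''>0$ there. Let $\Theta_M=\{\theta\in\Theta:\sup_{\cU}\|\theta\|\le M\}$.

Continue $\psi$ outside $[-M,M]$ by its second-order Taylor polynomials at $\pm M$. In the pilot and in the baseline, replace squared error by the loss $\psi(\eta)-y\eta$. Keep the weights and the bandwidth rule, with $\sigma_+=1$. Let $\hat\theta_{\rm GTL}$ be the pilot if $\hat r\le\tr(\bX_0^\top\bX_0)^{-1}$, and the baseline otherwise.

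\begin{theorem}\label{thm:glm}
Under Assumption \ref{as:data}(a,b), with constants that also depend on $M$, $\psi$ and the bounds on $\phi$,
\[
c\cR\le\inf_{\hat\theta}\sup_{\theta\in\Theta_M}\E\|\hat\theta-\theta(u_0)\|^2\le\sup_{\theta\in\Theta_M}\E\|\hat\theta_{\rm GTL}-\theta(u_0)\|^2\le C\cR .
\]
\end{theorem}

The proof is in Appendix \ref{pf:glm}. For this model, \cite{CM} gives \eqref{eq:old} as an upper bound in probability.

\section{Conclusion and future work}\label{sec:conc}

The minimax risk in the DVCM is the sum of a smoothing term and an extrapolation term. Besides $t$ and $\rho$, the second depends only on the amount of source data outside the few largest domains. Two questions are not addressed here.
\begin{enumerate}
\item \textbf{Unknown smoothness.} The estimator uses $\beta$ and $L$, and its protection against negative transfer holds within $\Theta$. The cost of adapting the term $\Psi$ to these parameters remains to be found.
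\item \textbf{Other losses.} The term $\Psi$ comes from rare events, so it should change with the power of the loss. For $d\ge2$, higher powers call for sharp versions of Lemma \ref{lem:key} with more points.
\end{enumerate}

\appendix
\begin{center}{\large\textbf{Appendix}}\end{center}

The $V_k$ are i.i.d.\ with density in $[a_0',a_0]$ on a translate $\cB_0$ of $\cB$, where $0\in\cB_0\subset\cC$. In the proofs we assume $K\ge K_*$, adding if necessary independent identifiers with $n_k=m_k=0$. This changes neither $\cR$ nor any risk. Appendix \ref{app:aux} states the auxiliary lemmas, Appendix \ref{app:main} proves the main results, and Appendix \ref{app:auxpf} proves the lemmas.

\section{Auxiliary lemmas}\label{app:aux}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $P$ is a unit polynomial of degree at most $D$ in $m$ variables, $D\ge1$, then $\vol\{v\in[-1,1]^m:|P(v)|\le\epsilon\}\le C_{m,D}\,\epsilon^{1/D}$ \cite{CW}. In particular, $|P|^{-\delta}$ is integrable on the cube for $\delta<1/D$.
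\item[(F2)] Let $S$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $a$, with $\lmin(\E S)\ge\mu$. Then $\Prob\{\lmin(S)\le\mu/2\}\le me^{-\mu/(8a)}$ \cite{Tro}.
\item[(F3)] Let $m,m'$ be nonincreasing vectors with equal sums, and suppose $\sum_{j\ge k}m_j\ge\sum_{j\ge k}m_j'$ for all $k$. Then $m$ is a convex combination of permutations of $m'$ \cite[Chapter 2]{MOA}.
\item[(F4)] For $l\ge1$ and $0<\epsilon\le1$, $\vol\{y\in[0,1]^l:\prod_iy_i\le\epsilon\}=\epsilon\sum_{j<l}\log^j(1/\epsilon)/j!\asymp\epsilon\Log^{l-1}(1/\epsilon)$.
\item[(F5)] Almost surely, no nonzero member of a fixed $m$-dimensional space of polynomials vanishes at $m$ independent points that have densities. This follows by adding the points one at a time.
\end{enumerate}
By (F5), a set $B$ of $N-1$ such points determines, up to sign, a unit polynomial $P_B\in\cP$ that vanishes on $B$.

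\subsection{Auxiliary lemmas for the upper bound}

The first lemma explains the two definitions of $D_h$.

\begin{lemma}\label{lem:approx}
Let $g\in\cH(\beta,1)$, $v_k\in\cC$ and $m_k\ge0$. Put $D=\lmin(\sum_km_k\Phi(v_k)^{\otimes2})$ if $d=1$, and $D=\sum_km_k$ if $d\ge2$. Some $g^\circ\in\cP$ satisfies $g^\circ(0)=g(0)$ and $\sum_km_k\{g(v_k)-g^\circ(v_k)\}^2\le(4d)^{2l}D$.
\end{lemma}

\begin{lemma}\label{lem:vertex}
For almost all $v_1,\dots,v_m\in\cC$, $m\ge N$, the following holds. If $\epsilon_k>0$ and a unit $P\in\cP$ has $|P(v_k)|\le\epsilon_k$ for all $k$, then some set $B$ of $N-1$ of the points has $|P_B(v_k)|\le m\epsilon_k$ for all $k$.
\end{lemma}

Identify $\cP$ with the forms of degree $l$ in $z_0,\dots,z_d$ by setting $z=(1,v)$. Let $E_{ij}=z_i\,\partial/\partial z_j$ for $0\le i,j\le d$. For a subspace $W\subset\cP$, let $W^+$ be the span of all $E_{ij}Q$ with $Q\in W$. Euler's identity gives $W\subset W^+$. It also gives
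\begin{equation}\label{eq:euler}
|E_{ij}Q(v)|\le d\max_{1\le a\le d}|\partial_aQ(v)|\qquad\text{if }v\in\cC\text{ and }Q(v)=0 .
\end{equation}

\begin{lemma}\label{lem:expand}
Let $d,l\ge2$. Then $\dim W^+\ge\dim W+3$ in each of the following cases: (1) $2\le\dim W\le N-4$; (2) $W=\R P$, where $P$ is not a multiple of the $l$th power of an affine function.
\end{lemma}

Let $\cD_\epsilon$ be the set of $(v_1,\dots,v_{N+1})\in\cC^{N+1}$ for which some unit $P\in\cP$ has $\max_k|P(v_k)|\le\epsilon$.

\begin{lemma}\label{lem:key}
If $d,l\ge2$, then $\vol(\cD_\epsilon)\le C\epsilon^2$ for all $\epsilon>0$.
\end{lemma}

The next two lemmas allow unequal tolerances and weights, in every dimension.

\begin{lemma}\label{lem:small}
Let $l\ge1$, $a\ge1$ and $0<\epsilon_1\le\dots\le\epsilon_{K_*}$. The probability that some unit $P\in\cP$ has $|P(V_k)|\le a\epsilon_k$ for all $1\le k\le K_*$ is at most
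\[
C_a\,\epsilon_N\,(\epsilon_{N+1}\cdots\epsilon_{N+q})^{1/q}\,\epsilon_{K_*}^{1/l}\,\Log^{q-1}(\epsilon_{N+1}/\epsilon_N).
\]
\end{lemma}

\begin{lemma}\label{lem:gram}
Let $m_1\ge\dots\ge m_K\ge0$, $M_k=\sum_{j\ge k}m_j$ and $H=\sum_km_k\Phi(V_k)^{\otimes2}$.
\begin{enumerate}
\item[(1)] If $(s_k)$ is nondecreasing and $s_k\ge t\wedge M_k^{-1/2}$, then $\E[t^2\wedge\lmin(H)^{-1}]\le C\Psi(s)$.
\item[(2)] If $M_{K_*}\ge1$, then $\E[\lmin(H)^{-1-\delta}]\le C$ for $\delta=1/(4l+4)$.
\end{enumerate}
\end{lemma}

\subsection{Auxiliary lemmas for the lower bound}

\begin{lemma}\label{lem:bad}
Let $l\ge1$ and $0<\epsilon_0\le\dots\le\epsilon_q\le1$. With probability at least
\[
c\,\epsilon_0(\epsilon_1\cdots\epsilon_q)^{1/q}\Log^{q-1}(\epsilon_1/\epsilon_0),
\]
both of the following hold.
\begin{enumerate}
\item[(1)] Some $P\in\cP$ has $P(0)=1$, $\|P\|\le C$, $P(V_k)=0$ for $1\le k<N$, and $|P(V_{N+i})|\le C\epsilon_i$ for $0\le i\le q$.
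\item[(2)] If $d\ge2$, each of $V_N,V_{N+1}$ is at distance at least $c$ from the other points among $0,V_1,\dots,V_{N+1}$.
\end{enumerate}
\end{lemma}

The polynomial in Lemma \ref{lem:bad} depends on $\bU$, whereas $\theta$ may not. The van Trees inequality \cite{GL} resolves this: the prior is fixed, and only the direction of differentiation depends on $\bU$.

\begin{lemma}\label{lem:vt}
Let $g_1,\dots,g_m$ be deterministic functions, and write $g_a=\sum_ia_ig_i$. Suppose that $g_\xi\in\cH(\beta,b)$ for all $\xi\in[-1,1]^m$. Then the minimax risk in Theorem \ref{thm:lower} is at least $c\,\E\omega^2$, where
\[
\omega^2=\sup_{a\in\R^m\setminus\{0\}}\frac{g_a(0)^2}{\|a\|^2+n_0g_a(0)^2+\sum_{k\ge1}n_kg_a(V_k)^2}.
\]
The same holds for the minimax risk in Theorem \ref{thm:glm} if also $|g_\xi|\le M$ on $\cC$ for all $\xi\in[-1,1]^m$.
\end{lemma}

\section{Proofs of main theorems}\label{app:main}

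\subsection{Proof of Proposition \ref{prop:pilot}}\label{pf:pilot}

\underline{\textbf{Conditional risk.}} Fix $h$ with $G_h$ invertible. Each function $v\mapsto\theta_j(u_0+\gamma hv)$ lies in $\cH(\beta,bh^\beta)$. Apply Lemma \ref{lem:approx} to each of them at the points $V_k/h$, $k\in\cK_h$. This gives $\alpha\in\R^{Np}$ with $[I_p,0]\alpha=\theta(u_0)$ whose residuals $r_{ki}=X_{ki}^\top\theta(U_k)-Z_{ki}^\top\alpha$ satisfy
\begin{equation}\label{eq:resid}
\sum_{k\in\cK_h}\sum_iw_kr_{ki}^2\le p(4d)^{2l}b^2h^{2\beta}D_h .
\end{equation}
The squared conditional bias of $\hat\theta_h$ is at most $\|G_h^{-1}\sum w_kZ_{ki}r_{ki}\|^2\le\sum w_kr_{ki}^2/\lmin(G_h)$. Since $w_k\le1$, its conditional covariance is at most $\sigma_+^2I_p/\lmin(G_h)$. So its conditional risk is at most $\hat r_h$. The first claim follows because $\hat h$ is a function of $\Gamma$.

\medskip\noindent
\underline{\textbf{Removing the covariates.}} Let $\bar r_h=(1+b^2h^{2\beta}D_h)/\lmin(H_h)$, which is a function of $\bU$. Given $\bU$, the matrix $G_h$ is a sum of independent terms of norm at most $N$, and its mean is at least $\lambda_0H_h\otimes I_p$. By (F2), $\hat r_h\le C\bar r_h$ except with conditional probability at most
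\[
Np\,e^{-\lambda_0\lmin(H_h)/(8N)}\le C/\lmin(H_h)\le C\bar r_h .
\]
As $t\le1$, we get $\E[t^2\wedge\hat r\mid\bU]\le C(t^2\wedge\bar r)$, where $\bar r$ is the minimum of $\bar r_h$ over the grid. It remains to bound $\E[t^2\wedge\bar r]$. Write $\kappa=\kappa(\rho)$.

\medskip\noindent
\underline{\textbf{Case 1: $\kappa<K_*$.}} Here $b\asymp\rho$ by \eqref{eq:rho}. Take $h=1$, so that all sources are used. If $d=1$, then $\bar r_1=\lmin(H_1)^{-1}+b^2$, and Lemma \ref{lem:gram}(1) gives $\E[t^2\wedge\bar r]\lesssim\cR$. If $d\ge2$, then $b^2D_1=b^2\kappa/\rho^2\lesssim1$, so $\bar r_1\lesssim\lmin(H_1)^{-1}$. Also $\sum_{j\ge k}m_j\ge T_k\wedge\rho^{-2}$. Hence Lemma \ref{lem:gram}(1) applies with the $s_k$ of the Introduction and gives the bound $C\Psi(s)$.

\medskip\noindent
\underline{\textbf{Case 2: $\kappa\ge K_*$.}} We show that $\E\bar r\lesssim\rho^2$. Put $\tilde m_k=1\wedge n_k\rho^2$, so that $\sum_k\tilde m_k=\kappa\le K$. Let $\tilde H_h$ be $H_h$ with the weights $\tilde m_k$, and let $\tilde D_h=\sum_{k\in\cK_h}\tilde m_k\ge\lmin(\tilde H_h)$. With $\nu=\kappa h^d$, equation \eqref{eq:rho} gives $b^2h^{2\beta}=\rho^2\nu^{2\beta/d}$. For every $d$, therefore,
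\begin{equation}\label{eq:rbar}
\bar r_h\le\rho^2\,\frac{1+\nu^{2\beta/d}\tilde D_h}{\lmin(\tilde H_h)} .
\end{equation}
By convexity, $h\cB_0\subset\cB_0\cap h\cC$. Since $\cB_0$ contains a cube of fixed size,
\[
\E\tilde H_h\succeq a_0'\nu\int_{\cB_0}\Phi(v)^{\otimes2}dv\succeq c\nu I_N,\qquad \E\tilde D_h\le2^da_0\nu .
\]
By (F2) and the scalar Chernoff bound, the event $\{\lmin(\tilde H_h)\ge c\nu/2,\ \tilde D_h\le C\nu\}$ fails with probability at most $Ce^{-c'\nu}$.

Denote this event by $\cE_j$, and $\nu$ by $\nu_j$, when $h=2^{-j}$ and $0\le j\le j_*=\lfloor d^{-1}\log_2\kappa\rfloor$. These bandwidths belong to the grid, and $1\le\nu_{j_*}<2^d$. On $\cE_j$, \eqref{eq:rbar} gives $\bar r\lesssim\rho^2\nu_j^{2\beta/d}$. On $\cE_0$, use the largest $j\le j_*$ for which $\cE_j$ occurs. Then
\[
\E[\bar r\,1_{\cE_0}]\lesssim\rho^2\Big\{1+\sum_{j<j_*}\nu_j^{2\beta/d}e^{-c'\nu_{j+1}}\Big\}\lesssim\rho^2,
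\]
because the $\nu_j$ form a geometric sequence. Finally, $\sum_{k\ge K_*}\tilde m_k\ge\kappa-K_*+1\ge1$. So \eqref{eq:rbar} with $h=1$, H\"older's inequality and Lemma \ref{lem:gram}(2) give
\[
\E[\bar r\,1_{\cE_0^c}]\lesssim\rho^2\kappa^{1+2\beta/d}e^{-c'\kappa\delta/(1+\delta)}\lesssim\rho^2 .
\]
Thus $\E[t^2\wedge\bar r]\lesssim(t\wedge\rho)^2\le\cR$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

Let $S=\bX_0^\top\bX_0+\lambda I_p$ and $\sigma_0^2=\sigma^2(u_0)$. With $\varepsilon_0$ the vector of target errors,
\[
\hat\theta_{\TL}-\theta(u_0)=S^{-1}\big\{\bX_0^\top\varepsilon_0+\lambda(\hat\theta_{\DVCM}-\theta(u_0))\big\}.
\]
Given $\Gamma$, the two terms in braces are independent and the first is centered. By Proposition \ref{prop:pilot}, the second has second moment matrix at most $\lambda^2\hat rI_p=\lambda\sigma_-^2I_p\preceq\lambda\sigma_0^2I_p$. (It is absent if $\hat r=\infty$.) Hence
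\[
\E\big[(\hat\theta_{\TL}-\theta(u_0))^{\otimes2}\mid\Gamma\big]\preceq\sigma_0^2S^{-1}\preceq\sigma_0^2(\bX_0^\top\bX_0)^{-1},
\]
which is the second claim. Put $r_0=\tr(\bX_0^\top\bX_0)^{-1}$. Then $\tr S^{-1}\lesssim r_0\wedge\hat r$. The variables $r_0$ and $\hat r$ are independent, so Jensen's inequality and Proposition \ref{prop:pilot} give
\begin{equation}\label{eq:min}
\E[r_0\wedge\hat r]\le\E[(C_0t^2)\wedge\hat r]\lesssim\cR .
\end{equation}
This proves the first claim. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We apply Lemma \ref{lem:vt} to each term of $\cR$. Below, $c_1\in(0,1]$ is a sufficiently small constant.

\medskip\noindent
\underline{\textbf{The term $(t\wedge\rho)^2$.}} Let $\varphi$ be smooth and supported in $\cC$, with $0\le\varphi\le\varphi(0)=1$. Define $h$ by $a_0(2h)^d\{1\vee\kappa(\rho)\}=1/2$. By \eqref{eq:rho}, $\rho h^{-\beta}\asymp b$, so $g_1(v)=c_1(t\wedge\rho)\varphi(v/h)$ lies in $\cH(\beta,b)$. The sum $\sum_k(1\wedge n_k\rho^2)1\{\|V_k\|_\infty\le h\}$ has mean at most $1/2$, so it is less than one with probability at least $1/2$. On that event none of its terms is truncated, and $\sum_kn_kg_1(V_k)^2\le1$. Thus $\E\omega^2\ge c_1^2(t\wedge\rho)^2/6$.

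\medskip\noindent
\underline{\textbf{The term $\Psi$ for $l=0$.}} The constant function $g_1=c_1t$ gives $\omega^2\gtrsim t^2\wedge T_1^{-1}$. This suffices, because $s_1^2\le(t\wedge\rho)^2+t^2\wedge T_1^{-1}$.

\medskip\noindent
\underline{\textbf{The term $\Psi$ for $l\ge1$.}} If $d\ge2$ and $s_{K_*}\le\rho$, then $s_k=t\wedge\rho$ for all $k\le K_*$, and $\Psi(s)=(t\wedge\rho)^2$. In all other cases $s_{K_*}\le T_{K_*}^{-1/2}$, which we now assume.

We use two groups of functions. The first consists of $c_1t$ times the monomials of degree at most $l$. The second consists of $c_1(b\wedge t)$ times the monomials of degree at most $N+1$, each multiplied by a fixed smooth compactly supported function equal to one on $\cC$. The first group has H\"older seminorm zero, so Lemma \ref{lem:vt} applies for small $c_1$.

Fix $x\in[s_{N+q},s_{K_*}]$ and apply Lemma \ref{lem:bad} with $\epsilon_i=s_{N+i}/x$. Its event has probability at least $cA/x^2$, where
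\[
A=s_N(s_{N+1}\cdots s_{N+q})^{1/q}\Log^{q-1}(s_{N+1}/s_N).
\]
Let $J=\emptyset$ if $d=1$, and $J=\{k\in\{N,N+1\}:s_k\le\rho\}$ if $d\ge2$. On the event of the lemma, for each $k\in J$, there is a product $Q_k$ of $N+1$ affine functions with bounded coefficients that equals one at $V_k$ and vanishes at the other points among $0,V_1,\dots,V_{N+1}$. Put
\[
g=xP-\sum_{k\in J}xP(V_k)\,Q_k .
\]
We have $x\le t$, and $|xP(V_k)|\lesssim s_k\le\rho\wedge x\le b\wedge t$ for $k\in J$. So $g=g_a$ on $\cC$ for some $\|a\|\lesssim1$. Also $g(0)=x$ and $|g|\lesssim x$ on $\cC$.

The remaining terms in the denominator of $\omega^2$ are bounded as follows. For the target, $n_0x^2\le1$. For $1\le k<N$ and for $k\in J$, $g(V_k)=0$. For the other $k\le N+q$ we have $s_k\le T_k^{-1/2}$, so $n_kg(V_k)^2\lesssim n_ks_k^2\le1$. Lastly, $\sum_{k\ge K_*}n_kg(V_k)^2\lesssim T_{K_*}x^2\le1$. Hence
\[
\Prob(\omega\ge cx)\ge cA/x^2\qquad\text{for }s_{N+q}\le x\le s_{K_*}.
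\]
For smaller $x$ this probability is at least $cA/s_{N+q}^2$. Integrating against $2x\,dx$ gives
\[
\E\omega^2\gtrsim A\{1+2\log(s_{K_*}/s_{N+q})\}\ge\Psi(s).
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:bal}}\label{pf:bal}

We have $\kappa(x)\asymp K\wedge nx^2$. If $K\ge K_*$, then $T_k\asymp n$ for $k\le K_*$, so $\cR\asymp t^2\wedge(\rho^2\vee n^{-1})$. When $\rho\le n^{-1/2}$, we have $\kappa(\rho)\le1$ and $b=\rho$, and the maximum in (i) equals $n^{-1}$. Otherwise \eqref{eq:rho} reads $\rho(K\wedge n\rho^2)^{\beta/d}\asymp b$, that is,
\[
\rho\asymp bK^{-\beta/d}\vee b^{d/(2\beta+d)}n^{-\beta/(2\beta+d)} .
\]
This proves (i). If $K<K_*$, then $\rho\asymp b$, $T_k\asymp\bar n$ for $k\le K$, and $s_k=t$ for $k>K$. Substitution in \eqref{eq:Psi} gives (ii)--(iv). \qed

\subsection{Proof of Theorem \ref{thm:glm}}\label{pf:glm}

All families in Appendix \ref{pf:lower} satisfy $|g_\xi|\le Cc_1t\le M$ on $\cC$ when $c_1$ is small. So the lower bound follows from the same proof.

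For the upper bound, the continued function $\psi$ has $c\le\psi''\le C$ on $\R$. Let $\alpha$ be as in \eqref{eq:resid}, and let $\hat\alpha$ minimize the weighted loss. Taking the inner product of the first-order condition with $\hat\alpha-\alpha$ gives
\[
c\,\|G_h^{1/2}(\hat\alpha-\alpha)\|\le\Big\|G_h^{-1/2}\sum_{k\in\cK_h}\sum_iw_k\{Y_{ki}-\psi'(Z_{ki}^\top\alpha)\}Z_{ki}\Big\| .
\]
Given $\Gamma$, the terms in braces are independent, with bounded variances and with means of absolute value at most $C|r_{ki}|$. The right side therefore has conditional second moment at most $C(Np+\sum w_kr_{ki}^2)$. By \eqref{eq:resid}, the pilot has conditional risk at most $C\hat r$. The same argument bounds the conditional risk of the baseline by $C/\lmin(\bX_0^\top\bX_0)\le Cr_0$. Now apply \eqref{eq:min}. \qed

\section{Proofs of auxiliary lemmas}\label{app:auxpf}

\subsection{Proof of Lemma \ref{lem:approx}}

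If $d\ge2$ or $l=0$, take the Taylor polynomial at zero. Its error on $\cC$ is at most $d^l/l!$.

Let $d=1$ and $l\ge1$. Choose a unit $P$ with $\sum_km_kP(v_k)^2=D$, and write $P=a\prod_{i\le j}(v-\zeta_i)$ with $j\le l$ and $\zeta_i\in\mathbb C$. Let $z_i$ be the point of $[-1,1]$ nearest to $\zeta_i$, and let $z_i=0$ for $j<i\le l$. For $|v|\le1$ and $i\le j$ we have $|v-z_i|\le2\wedge|v-\zeta_i|$ and $1+|\zeta_i|\le2+|v-\zeta_i|$. Hence $(1+|\zeta_i|)|v-z_i|\le4|v-\zeta_i|$. Since $1=\|P\|\le|a|\prod_i(1+|\zeta_i|)$, the polynomial $\varpi(v)=\prod_{i\le l}(v-z_i)$ satisfies $|\varpi|\le4^l|P|$ on $[-1,1]$.

Let $g^\circ$ be the Hermite interpolant of $g$ at $z_1,\dots,z_l,0$. Newton's formula gives
\[
g(v)-g^\circ(v)=\varpi(v)\,\{g[z_1,\dots,z_l,v]-g[z_1,\dots,z_l,0]\}.
\]
By the Hermite--Genocchi formula \cite{dB}, $l!\,g[x_0,\dots,x_l]$ is the average of $g^{(l)}(\sum_i\tau_ix_i)$ over $\tau$ in the standard simplex. So the difference in braces is at most $1/l!$ in absolute value. Thus $|g-g^\circ|\le4^l|P|$ on $[-1,1]$. \qed

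\subsection{Proof of Lemma \ref{lem:vertex}}

By (F5), the convex set $\{Q\in\cP:\sum_k|Q(v_k)|/\epsilon_k\le m\}$ is compact. It contains $P$. A point $Q^*$ of largest norm is an extreme point, and $\|Q^*\|\ge1$. Suppose that $Q^*$ vanishes at no more than $N-2$ of the $v_k$. The polynomials vanishing at those points form a space of dimension at least two, on which the sum is linear near $Q^*$. The sum is then constant on a segment centered at $Q^*$, a contradiction. So $Q^*=\pm\|Q^*\|P_B$ for some $B$, and $|P_B(v_k)|\le|Q^*(v_k)|\le m\epsilon_k$. \qed

\subsection{Proof of Lemma \ref{lem:expand}}

Order the monomials lexicographically, with $z_0>\dots>z_d$. The dimension of a space of forms is the number of its leading monomials.

In case (2), the first partial derivatives of the form $P$ span a space of dimension at least two. Otherwise $P$ would depend on a single linear form. Let $\mu_1>\mu_2$ be two leading monomials of this space. Then $z_0\mu_1>\dots>z_d\mu_1>z_d\mu_2$ are $d+2\ge4$ leading monomials of $W^+$.

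In case (1), call two exponent vectors adjacent if they differ by some $e_i-e_j$, $i\ne j$. The exponents of any fixed degree form a connected graph. Let $A$ be the set of leading exponents of $W$. Let $S$ be the set of exponents outside $A$ that have a neighbor in $A$, and let $A'$ contain the remaining exponents of degree $l$. If $Q$ has leading exponent $\alpha$ and $\alpha_j\ge1$, then $E_{ij}Q$ has leading exponent $\alpha+e_i-e_j$. So $\dim W^+\ge|A|+|S|$. Suppose that $|S|\le2$. Then $|A|,|A'|\ge2$, and no edge joins $A$ to $A'$.

For an exponent $\mu$, write $\Sigma_\mu=\{\mu+e_i:0\le i\le d\}$. If $|\mu|=l-1$, this is a clique with at least three vertices, so it meets exactly one of $A$ and $A'$. Color $\mu$ accordingly. Both colors occur. By connectedness, some $\Sigma_\nu$ with $|\nu|=l-2$ contains both colors.

If $\nu+e_i$ and $\nu+e_j$ have different colors, then $\nu+e_i+e_j\in S$. There are at least $d$ such pairs, so $d=2$. After relabeling, $\nu+e_0$ is red, $\nu+e_1$ and $\nu+e_2$ are blue, and
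\[
S=\{\nu+e_0+e_1,\ \nu+e_0+e_2\}.
\]
The difference of these two vectors identifies the index $0$, so $S$ determines $\nu$. Every other clique $\Sigma_{\nu'}$ with $|\nu'|=l-2$ therefore has one color.

If $\nu_1\ge1$, then $\Sigma_{\nu-e_1+e_0}$ is red and $\Sigma_{\nu-e_1+e_2}$ is blue, although both contain $\nu-e_1+e_0+e_2$. So $\nu_1=0$, and likewise $\nu_2=0$. Hence every edge with two colors contains $(l-1)e_0$. The graph of degree $l-1$ stays connected when this vertex is removed, since its two neighbors are adjacent. So it is the only red vertex. The corresponding set, $A$ or $A'$, then lies in $\Sigma_{(l-1)e_0}\setminus S=\{le_0\}$. This contradicts $|A|,|A'|\ge2$. \qed

\subsection{Proof of Lemma \ref{lem:key}}

All random points in this proof are independent and uniform on $\cC$, and we discard the null sets of (F5). Note that $N\ge d+3l-2\ge d+2l\ge6$, since there are at least three monomials of each degree from $2$ to $l$.

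For a set $J$ of at most $N$ points, let $W_J$ be the space of polynomials in $\cP$ that vanish on $J$, and let $\Pi_J$ be the orthogonal projection onto $W_J$. Let $(\ell_v)_{v\in J}$ be the basis of $W_J^\perp$ dual to $(\Phi(v))_{v\in J}$. Then
\begin{equation}\label{eq:dual}
Q-\Pi_JQ=\sum_{v\in J}Q(v)\,\ell_v,\qquad \|\ell_v\|=\|\Pi_{J\setminus\{v\}}\Phi(v)\|^{-1}.
\end{equation}
Put $\Delta(J)=\|\bigwedge_{v\in J}\Phi(v)\|$. For two further points $x,y$, define
\[
\Omega(J)=\|\Pi_J\Phi(x)\wedge\Pi_J\Phi(y)\|=\Delta(J\cup\{x,y\})/\Delta(J).
\]

\noindent
\underline{\textbf{Step 1: A negative moment of $\Omega$.}} We show by induction that, for $1\le|J|\le N-4$,
\begin{equation}\label{eq:Omega}
\E\,\Omega(J)^{-\tau}<\infty\quad\text{for some }\tau>1 .
\end{equation}
Let $J=\{v\}$. Test $\Phi(y)$ against an affine function vanishing at $x$, and test $\Phi(v)$ against a product of two affine functions vanishing at $x$ and $y$ respectively. This gives $\Omega(J)\gtrsim\|x-y\|\|x-v\|\|y-v\|$. By H\"older's inequality, $\E\Omega(J)^{-\tau}\lesssim\E(\|x-y\|\|x-v\|)^{-3\tau/2}$. This is finite for $\tau<4/3$, since $d\ge2$.

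Now let $2\le|J|\le N-4$. For $v\in J$ write $I=J\setminus\{v\}$ and $I'=I\cup\{x,y\}$. Define the vector-valued function
\[
F(u)=\Pi_{I'}\Phi(u)/\|\Pi_I\Phi(u)\| .
\]
It depends only on $I,x,y$, and $\Omega(J)=\Omega(I)\|F(v)\|$.

\emph{A large derivative.} The space $W=W_{J\cup\{x,y\}}$ has dimension between $2$ and $N-4$, and $\dim W_J=\dim W+2$. Lemma \ref{lem:expand}(1) shows that $W^+\not\subset W'$ for every pair of subspaces $(W,W')$ with these dimensions. Such pairs form a compact set. So there are a unit $Q\in W$ and an operator $E$ among the $E_{ij}$ with $\|EQ-\Pi_JEQ\|\ge c$. By \eqref{eq:euler} and \eqref{eq:dual}, some $v\in J$ and some axis $a$ satisfy $|\partial_aQ(v)|\ge c\|\Pi_I\Phi(v)\|$. Since $\langle Q,F(u)\rangle=Q(u)/\|\Pi_I\Phi(u)\|$ and $Q(v)=0$, it follows that
\begin{equation}\label{eq:trans}
\|\partial_aF(v)\|\ge c .
\end{equation}
It suffices to prove \eqref{eq:Omega} on the event \eqref{eq:trans}, for a fixed label of $v$ and a fixed $a$.

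Freeze all coordinates other than $v_a$. Each coordinate of $F$ is then a polynomial of degree at most $l$ divided by the square root of a polynomial of degree at most $2l$. It takes any given value with nonzero derivative at most $2l$ times. Under \eqref{eq:trans}, one of these coordinates has derivative at least $c/\sqrt N$ in absolute value. A change of variables gives
\begin{equation}\label{eq:line}
\vol\{v_a\in[-1,1]:\ \|F(v)\|\le\delta,\ \|\partial_aF(v)\|\ge c\}\le C\delta\qquad(\delta>0).
\end{equation}

\emph{A lower bound free of $v_a$.} Extend $I'$ to two sets $B_1,B_2$ of $N-1$ points, using disjoint sets of auxiliary points. As $|I'|\le N-3$, we have $|B_1\cup B_2|\ge N$. Let $Q_j(v)$ be the determinant with columns $\Phi(u)$, $u\in B_j$, and $\Phi(v)$. By (F5), for almost all choices of the points, $Q_j$ is a nonzero multiple of $P_{B_j}$, its coefficient of $v_a^l$ is nonzero, and $Q_1,Q_2$ are not proportional.

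The $Q_j$ are also almost surely irreducible over $\R$. Indeed, put $N_g=\binom{g+d}{d}$. By (F5), a factorization with degrees $g,l-g\ge1$ would imply $N_l-1\le(N_g-1)+(N_{l-g}-1)$. This is false, because for $d\ge2$ the sequence $N_g-1$ is strictly convex and starts at zero.

Thus $Q_1,Q_2$ are almost surely coprime. Their resultant $R$ with respect to $v_a$ is therefore a nonzero polynomial in the coordinates of all the points, with $v_a$ excluded. Fix the auxiliary points in $\cC$ so that $R$ remains nonzero. The resultant has the form $R=A_1Q_1+A_2Q_2$, with $A_1,A_2$ polynomials in all the coordinates \cite[Chapter 3]{CLO}. The $Q_j$ belong to $W_{I'}$ and have bounded norms. Hence
\[
|R|\lesssim|Q_1(v)|+|Q_2(v)|\lesssim\|\Pi_{I'}\Phi(v)\|\lesssim\|F(v)\| .
\]
Summing \eqref{eq:line} over dyadic $\delta\gtrsim|R|$ shows that, for $\tau>1$, the integral of $\|F(v)\|^{-\tau}$ over the values of $v_a$ satisfying \eqref{eq:trans} is at most $C_\tau|R|^{1-\tau}$. So the contribution of the event \eqref{eq:trans} to $\E\Omega(J)^{-\tau}$ is at most
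\[
C_\tau\,\E\big[\Omega(I)^{-\tau}|R|^{1-\tau}\big].
\]
This is finite for $\tau$ close enough to one, by H\"older's inequality, the induction hypothesis and (F1). This proves \eqref{eq:Omega}.

\medskip\noindent
\underline{\textbf{Step 2: Configurations that contain a nondegenerate simplex.}} Let $\Lambda$ be the affine map that sends $o=(0,e_1/4,\dots,e_d/4)$ to $(v_1,\dots,v_{d+1})$. Choose a compact neighborhood $\cO$ of $o$ on which $\Lambda$ is invertible and maps $\cC/4$ into $\cC$. We claim that
\begin{equation}\label{eq:spread}
\vol\{(v_k)\in\cD_\epsilon:(v_1,\dots,v_{d+1})\in\cO\}\le C\epsilon^2 .
\end{equation}
We may assume that $\epsilon$ is small. Put $\epsilon'=(N+1)\epsilon$. By Lemma \ref{lem:vertex}, the points split into a set $B$ and two points $x,y$ such that $P=P_B$ satisfies $|P(x)|,|P(y)|\le\epsilon'$.

A unit polynomial that is a multiple of the $l$th power of an affine function has absolute value at least $c$ at one of $v_1,\dots,v_{d+1}$. So $P$ lies in a fixed compact set of unit polynomials that contains no such power. By Lemma \ref{lem:expand}(2) and compactness, three of the vectors $E_{ij}P-\Pi_BE_{ij}P$ have an exterior product of norm at least $c$. Expand this product using \eqref{eq:dual} with $J=B$, and apply \eqref{eq:euler}. We find distinct $u_1,u_2,u_3\in B$ and axes $a_1,a_2,a_3$ with
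\begin{equation}\label{eq:jac}
\|\ell_{u_1}\wedge\ell_{u_2}\wedge\ell_{u_3}\|\prod_{j=1}^3|\partial_{a_j}P(u_j)|\ge c .
\end{equation}
There are finitely many choices of labels and axes. Fix one, and drop the restriction to $\cO$.

Let $J=B\setminus\{u_1,u_2,u_3\}$, so that $\dim W_J=4$. Freeze all coordinates other than $\xi_j=(u_j)_{a_j}$, $j=1,2,3$. The map $\xi\mapsto\pm P_B$ takes values in the projective space of $W_J$ and is smooth where $\Delta(B)>0$. Differentiating the equations $P_B|_B=0$ and $\|P_B\|=1$ gives
\[
\partial P_B/\partial\xi_j=-\partial_{a_j}P(u_j)\,\ell_{u_j}.
\]
So the Jacobian of this map is the left side of \eqref{eq:jac}. A given $\pm P$ has at most $l^3$ preimages with nonzero Jacobian, since each $\xi_j$ must be a simple root of a polynomial of degree at most $l$.

By the area formula, the set of $\xi$ satisfying \eqref{eq:jac} and $|P_B(x)|,|P_B(y)|\le\epsilon'$ has volume at most $C$ times the spherical measure of $\{P\in W_J:\|P\|=1,\ |P(x)|,|P(y)|\le\epsilon'\}$. Passing to the cone over this set bounds its measure by
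\[
4\vol\{P\in W_J:\|P\|\le1,\ |P(x)|,|P(y)|\le\epsilon'\}\le4\pi(2\epsilon')^2/\Omega(J).
\]
Since $|J|=N-4$, integrating over the frozen coordinates and using \eqref{eq:Omega} proves \eqref{eq:spread}.

\medskip\noindent
\underline{\textbf{Step 3: Affine normalization.}} Let $\chi(\epsilon)$ be the volume of the set of $y\in(\cC/4)^{N-d}$ with $(o,y)\in\cD_\epsilon$. For $(v_1,\dots,v_{d+1})\in\cO$, the map $\Lambda$ sends each such configuration into $\cD_{C\epsilon}$, and $|\det\Lambda|\ge c$. So \eqref{eq:spread} gives $\chi(\epsilon)\lesssim\epsilon^2$ for all $\epsilon>0$.

Now take any configuration in $\cD_\epsilon$. At the cost of a constant factor in volume, assume that its first $d+1$ points span a simplex of largest volume. By Cramer's rule, all points then have barycentric coordinates in $[-1,1]$, so $\Lambda^{-1}v_k\in\cC/4$. Put $\delta=|\det\Lambda|\le C$. The coefficients of $\Lambda^{-1}$ are at most $C/\delta$, so $\|P\circ\Lambda\|\ge c\delta^l\|P\|$ for $P\in\cP$. The configuration $(\Lambda^{-1}v_k)$ thus belongs to $\cD_{C\epsilon\delta^{-l}}$. Changing variables in the last $N-d$ points gives
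\[
\vol(\cD_\epsilon)\lesssim\int_{\cC^{d+1}}\delta^{N-d}\chi(C\epsilon\delta^{-l})\lesssim\epsilon^2\int_{\cC^{d+1}}\delta^{N-d-2l}\lesssim\epsilon^2,
\]
because $N\ge d+2l$. \qed

\subsection{Proof of Lemma \ref{lem:small}}

The density is bounded, so we may take the points uniform on $\cC$. Let $\mu_B(\epsilon)=\vol\{v\in\cC:|P_B(v)|\le\epsilon\}$. Apply Lemma \ref{lem:vertex}, take a union bound over $B$, and condition on the points of $B$. The resulting product is largest when $B$ has the indices $1,\dots,N-1$. So the probability is at most $C\,\E\prod_{k=N}^{K_*}\mu_B(aK_*\epsilon_k)$. Bound the factors with $k\ge N+2$ by (F1). It remains to prove that
\begin{equation}\label{eq:two}
\E[\mu_B(\epsilon)\mu_B(\epsilon')]\lesssim\epsilon\,(\epsilon')^{1/q}\Log^{q-1}(\epsilon'/\epsilon)\qquad(0<\epsilon\le\epsilon').
\end{equation}
For $l=1$ this follows from (F1). For $d,l\ge2$, Lemma \ref{lem:key} gives $\E\mu_B(\epsilon)^2\lesssim\vol(\cD_\epsilon)\lesssim\epsilon^2$, and the Cauchy--Schwarz inequality gives \eqref{eq:two}.

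Let $d=1$ and $l\ge2$. Then $P_B=\pm\varpi/\|\varpi\|$, where $\varpi(v)=\prod_{k\le l}(v-V_k)$ and $\|\varpi\|\le2^l$. So it suffices to bound the probability that $|\varpi(x)|\le\epsilon$ and $|\varpi(y)|\le\epsilon'$ for independent uniform $x,y$. Let $r=\max_{k\le l}|V_k-x|$ and $r_j=2^j(\epsilon')^{1/l}$. By (F4), for $j\ge1$,
\[
\Prob\{r\le r_j,\ |\varpi(x)|\le\epsilon\}\lesssim j^{l-1}\epsilon\Log^{l-1}(\epsilon'/\epsilon).
\]
If $r\le r_1$, we use only that $y$ must lie within $(\epsilon')^{1/l}$ of a root. Suppose that $r_{j-1}<r\le r_j$ with $j\ge2$. Some root is within $\epsilon^{1/l}\le r/2$ of $x$, so two roots are at least $r/2$ apart. Every $y$ is then at distance at least $r/4$ from some root. Hence $|\varpi(y)|\le\epsilon'$ forces $y$ to lie within $(4\epsilon'/r)^{1/(l-1)}\lesssim2^{-j/(l-1)}(\epsilon')^{1/l}$ of a root. Summing over $j$ proves \eqref{eq:two}. \qed

\subsection{Proof of Lemma \ref{lem:gram}}

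For $l=0$ we have $H=M_1$, and both claims are immediate. Let $l\ge1$. Put $m_k'=M_k/K_*$ for $2\le k\le K_*$, $m_k'=0$ for $k>K_*$, and $m_1'=M_1-\sum_{k\ge2}m_k'\ge M_1/K_*$. The vector $m'$ is nonincreasing and its tail sums are at most $M_k$, so (F3) applies.

If $\Upsilon$ is convex and nonincreasing, then $\E\Upsilon(\lmin(H))$ is a convex symmetric function of the weights. It therefore does not decrease when $H$ is replaced by $H'=\sum_km_k'\Phi(V_k)^{\otimes2}$. For (2) take $\Upsilon(z)=z^{-1-\delta}$. For (1) take $\Upsilon(z)=(t^{-2}+z)^{-1}$, which is within a factor of two of $t^2\wedge z^{-1}$. It thus suffices to treat $H'$.

(1) Let $x\le t$ and $\lmin(H')\le x^{-2}$. Then some unit $P$ has
\[
|P(V_k)|\le\sqrt N\wedge\frac{\sqrt{K_*/M_k}}{x}\le\sqrt{K_*}\,\epsilon_k\quad(k\le K_*),\qquad\epsilon_k:=1\wedge\frac{s_k}x .
\]
Note that $x\epsilon_N\le s_N$ and $\epsilon_{N+1}/\epsilon_N\le s_{N+1}/s_N$. By Lemma \ref{lem:small},
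\begin{align*}
\E[t^2\wedge\lmin(H')^{-1}]&=\int_0^t2x\,\Prob\{\lmin(H')\le x^{-2}\}\,dx\\
&\lesssim s_N\Log^{q-1}\Big(\frac{s_{N+1}}{s_N}\Big)\int_0^\infty\Big(1\wedge\frac{s_{K_*}}x\Big)^{1/l}\prod_{i=1}^q\Big(1\wedge\frac{s_{N+i}}x\Big)^{1/q}dx .
\end{align*}
Let $\bar s=(s_{N+1}\cdots s_{N+q})^{1/q}$. On $(0,s_{N+q}]$ the integrand is at most $\prod_{i<q}(s_{N+i}/x)^{1/q}$, whose integral is $q\bar s$. The integral over $(s_{N+q},\infty)$ equals $\bar s\{\log(s_{K_*}/s_{N+q})+l\}$. This proves (1).

(2) For $x\ge1$, Lemma \ref{lem:small} with all $\epsilon_k=1/x$ gives $\Prob\{\lmin(H')\le x^{-2}\}\lesssim x^{-2-1/l}$. The claim follows since $2\delta<1/l$. \qed

\subsection{Proof of Lemma \ref{lem:bad}}

For a constant $r>0$, the set $\cB_0$ contains a cube $z+r\cC$ at distance at least $r$ from the origin. We place all points in this cube, where the density is at least $a_0'$.

Let $d=1$ and $P(v)=\prod_{k=1}^l(1-v/V_k)$. Require that $|V_N-z|\le r/2$, that $|V_{N+i}-V_N|\le(r/2)\epsilon_i^{1/l}$ for $1\le i\le l$, and that
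\[
V_k=V_N+(r/2)\epsilon_1^{1/l}y_k\quad(1\le k\le l),\qquad|y_k|\le1,\qquad\textstyle\prod_k|y_k|\le\epsilon_0/\epsilon_1 .
\]
Then (1) holds, and (F4) gives the stated probability.

Let $d\ge2$ and $Q(v)=\det[\Phi(v),\Phi(V_1),\dots,\Phi(V_{N-1})]$. The vectors $\Phi(v)$ span $\R^N$, and $\Phi(V_1),\partial_1\Phi(V_1)$ are linearly independent. So $Q(0)$ and $\partial_1Q(V_1)$ are nonzero polynomials in $V_1,\dots,V_{N-1}$. By (F1), with probability at least $c$, these points lie in $z+(r/2)\cC$ and
\[
|Q(0)|\ge c,\qquad|\partial_1Q(V_1)|\ge c,\qquad\|V_k-V_1\|\ge c\quad(2\le k<N).
\]
Put $P=Q/Q(0)$, and write $v'$ for the last $d-1$ coordinates of $v$. The second derivatives of $P$ are bounded. By the implicit function theorem, for a small constant $\tau$, the zero set of $P$ contains a $C$-Lipschitz graph through $V_1$ over $\{\|v'-V_1'\|_\infty\le2\tau\}$. Require that
\[
V_N'-V_1'\in[\tau,2\tau]^{d-1},\qquad V_{N+1}'-V_1'\in[-2\tau,-\tau]^{d-1},
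\]
and that the first coordinates of $V_N$ and $V_{N+1}$ lie within $\tau\epsilon_0$ and $\tau\epsilon_1$ of the graph. For $\tau$ small enough, both points lie in $z+r\cC$, and (1) and (2) hold. The conditional probability of these requirements is at least $c\epsilon_0\epsilon_1$. \qed

\subsection{Proof of Lemma \ref{lem:vt}}

Let $\theta_\xi(u)=(g_\xi((u-u_0)/\gamma),0,\dots,0)^\top$, which belongs to the parameter class. Draw $\xi$ independently of $\Gamma$ from the density $\prod_i\cos^2(\pi\xi_i/2)$ on $[-1,1]^m$. We may assume that the first coordinate $\hat\theta_1$ of the estimator is bounded, by projecting it onto the range of $g_\xi(0)$.

Condition on $\Gamma$ and fix $a\ne0$. Let $S$ be the derivative in $\xi$, in direction $a$, of the log joint density of $\xi$ and the responses. The prior vanishes on the boundary, so integration by parts gives
\[
\E[(\hat\theta_1-g_\xi(0))S\mid\Gamma]=g_a(0).
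\]
The prior has Fisher information $\pi^2I_m$. In both models, each response has Fisher information at most $C$ about its linear predictor. Since $\|X_{ki}\|\le1$ and $V_0=0$,
\[
\E[S^2\mid\Gamma]\le\pi^2\|a\|^2+C\sum_{k\ge0}n_kg_a(V_k)^2 .
\]
Apply the Cauchy--Schwarz inequality and take the supremum over $a$. The conditional Bayes risk is at least $c\omega^2$. Averaging over $\Gamma$ proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{CM} H. Chen and D. Mukherjee. Minimax optimal adaptive structured transfer learning through semi-parametric domain-varying coefficient model. arXiv:2602.17967, 2026.
\bibitem{HT} T. Hastie and R. Tibshirani. Varying-coefficient models. \emph{J. R. Stat. Soc. B} 55, 1993.
\bibitem{COS} A. Chen, A. B. Owen and M. Shi. Data enriched linear regression. \emph{Electron. J. Stat.} 9, 2015.
\bibitem{LCL} S. Li, T. T. Cai and H. Li. Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B} 84, 2022.
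\bibitem{ChM} A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
\bibitem{SY} J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. \emph{Ann. Statist.} 6, 1978.
\bibitem{Don} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.
\bibitem{SG} B. Seifert and T. Gasser. Finite-sample variance of local polynomials: analysis and solutions. \emph{J. Amer. Statist. Assoc.} 91, 1996.
\bibitem{Mou} J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2022.
\bibitem{KSS} H. Kaplan, M. Sharir and E. Shustin. On lines and joints. \emph{Discrete Comput. Geom.} 44, 2010.
\bibitem{Qui} R. Quilodr\'an. The joints problem in $\R^n$. \emph{SIAM J. Discrete Math.} 23, 2010.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
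\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{MOA} A. W. Marshall, I. Olkin and B. C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{dB} C. de Boor. Divided differences. \emph{Surv. Approx. Theory} 1, 2005.
\bibitem{CLO} D. Cox, J. Little and D. O'Shea. \emph{Ideals, Varieties, and Algorithms}, 3rd ed. Springer, 2007.
\end{thebibliography}

\end{document}
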